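# Finite-time Stabilization of Random Nonlinear Systems by Colored Gaussian Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper asks whether zero-mean colored noise can create finite-time stability in a random differential equation (RDE) whose drift is zero or unstable. The state dimension is $n\ge2$, and the drift is continuously differentiable in the state, has a bounded Jacobian and vanishes at the origin. The noise has $n$ independent stationary Gaussian components with spectrum proportional to $(1+\lambda^2)^{-H-1/2}$, $H\ge1/2$. For an explicit family of Hölder continuous noise gains with an exponent $k>0$, and for every positive noise intensity, the time needed to reach the origin has an exponential tail uniformly in the initial state. Adapted solutions are path-wise unique, and the origin is finite-time stable in probability, if and only if $k\ge\max\{H,1/(n-1)\}$. Even then, almost every noise path admits trajectories that leave the origin. They are excluded only because a solution cannot anticipate the noise. Two examples illustrate the threshold.

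## I. INTRODUCTION

A finite-time stable equilibrium must be stable, must be reached in finite time, and must hold the state afterwards. The deterministic Lyapunov theory is given in [1], and its extension to stochastic differential equations (SDE) in [2, 3]. Yu, Yin and Khoo [4] showed that white noise can itself produce finite-time convergence. For SDE, a supermartingale argument keeps the state at the origin, and the Yamada–Watanabe theorem [5] reconciles finite-time convergence with path-wise uniqueness.

For systems driven by colored noise, Wu [6] developed a stability theory of RDE, and Sanjari and Tahmasebi [7] took up finite-time stability. Their Lyapunov conditions require the drift alone to be finite-time stable. They also require solutions to be adapted, and give a uniqueness lemma in the style of [5]. The hypothesis of that lemma, however, is an Osgood condition. It applies to each noise path in both time directions, so it also prevents a nonzero solution from reaching the origin.

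This raises a question. *Can colored noise alone bring the state to the origin in finite time and keep it there, with path-wise uniqueness?* Two facts suggest that it cannot. Zero-mean stationary linear noise stabilizes a linear system only if its matrix has negative trace [8]. Moreover, a driftless RDE is reversible, so if its trajectories can enter the origin, they can also leave it.

In this paper, we show that the answer is nevertheless positive in every dimension $n\ge2$, for filtered white noise with $n$ channels and any drift with a bounded continuous Jacobian that vanishes at the origin. For an explicit family of gains we find the exact condition for stability and uniqueness, including the critical cases. The deciding hypothesis is adaptedness: to leave the origin, a trajectory must aim at a direction that depends on the future of the noise.

The closest results on this mechanism are those of Shaposhnikov and Wresch [9] and Anzeletti [10]. They constructed SDE with a unique adapted solution and further non-adapted ones, using additive Brownian noise and unbounded time-dependent drifts assembled from Bessel bridges. Here the gain is autonomous and continuous, and the equation is a classical ordinary differential equation. To our knowledge, neither stabilization of this kind nor the threshold has been obtained before. We borrow the polar description of a non-Lipschitz singularity (see [11]), the use of invariant measures for singular flows [12, 13], and the idea from excursion theory [14] that short excursions must fit into a finite time.

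Section II describes the system and proves existence of solutions. Section III states and proves the main theorem. Section IV gives examples, and Section V concludes.

**Notation**: $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. For $x\ne0$ we write $r=|x|$, $\theta=x/r$ and $\Pi_\theta=I-\theta\theta^{T}$. The letters $c,C$ denote positive constants that may change from line to line.

## II. SYSTEM DESCRIPTION AND PROBLEM STATEMENT

Let $n\ge2$ and consider

$$\dot x=f(x,t)+g(x)\xi(t),\qquad x\in\mathbb R^n,\quad t\ge0. \tag{1}$$

**Assumption 1**: $W$ is a two-sided Brownian motion in $\mathbb R^n$, and $(\mathcal F_t)_{t\ge0}$ is a filtration satisfying the usual conditions. The path of $W$ up to time $t$ is $\mathcal F_t$-measurable, and its later increments are independent of $\mathcal F_t$. For some $\sigma>0$ and $H\ge1/2$,

$$\xi(t)=\int_{-\infty}^t\phi(t-s)\,dW(s),\qquad \phi=\sigma\phi_{H+1/2},\qquad \phi_\mu(t)=\frac{t^{\mu-1}\exp(-t)}{\Gamma(\mu)}1_{t>0}. \tag{2}$$

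**Assumption 2**: $f$ and $\partial f/\partial x$ are continuous, $f(0,t)=0$, and $\|\partial f/\partial x\|\le L$.

To define the gain, fix $0<\alpha<1$, $\kappa>0$, and a smooth positive function $p$ on $(0,\infty)$ with $p(r)=r^\alpha$ for $r\le1$ and $p(r)=r^2$ for $r\ge2$. Put

$$g(x)=p(r)\big(\theta\theta^T-\kappa\Pi_\theta\big),\qquad g(0)=0,\qquad k=\frac{\kappa}{1-\alpha}. \tag{3}$$

This gain is locally $\alpha$-Hölder, and it is smooth and invertible away from the origin.

**Remark 1**: The noise (2) is stationary, ergodic and of finite variance. For $H=m-1/2$ it is white noise passed through $m$ first-order filters, and $H=1/2$ gives the Ornstein–Uhlenbeck process. By Kolmogorov's criterion, its paths are locally Hölder of every order below $\min\{H,1\}$.

Almost surely, $\xi$ never vanishes. For $H=1/2$ this holds because $\xi$ is a rescaled, time-changed Brownian motion in dimension $n\ge2$. For $H>1/2$, take a Hölder exponent $\gamma>1/2$. If the Hölder constant is at most $C$, a zero in a unit interval forces $|\xi|\le CN^{-\gamma}$ at one of $N$ equally spaced points. This has probability $O(N^{1-n\gamma})\to0$. ∎

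**Definition 1**: A *trajectory* solves (1) for one fixed continuous input $\xi$. A *solution* is a continuous $\mathcal F_t$-adapted process that satisfies (1) on $[0,\infty)$ almost surely. Its *settling time* is $T=\inf\{t\ge0:x(t)=0\}$, and it is *absorbed* if $x(t)=0$ for all $t\ge T$ almost surely. *Path-wise uniqueness* means that, on every space satisfying Assumption 1, two solutions with the same initial value coincide almost surely.

**Definition 2** (following [4]): The origin is *globally finite-time stable in probability* if a solution exists for each $x_0\in\mathbb R^n$ and the following hold on every such space.

(I) Every solution is absorbed and has $P\{T<\infty\}=1$.

(II) For all $\varepsilon,\rho>0$ there is $\delta>0$ such that every solution starting at a point $x_0$ with $|x_0|<\delta$ satisfies $P\{\sup_t|x(t)|>\rho\}\le\varepsilon$.

We use the radial variable $y=\int_0^r du/p(u)$, whose supremum $y_\infty$ is finite. With $\Phi=f(x,t)/r$, so that $|\Phi|\le L$, system (1) becomes

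$$\dot y=\theta\cdot\xi+\frac r{p(r)}\,\theta\cdot\Phi,\qquad \dot\theta=-\kappa\frac{p(r)}r\Pi_\theta\xi+\Pi_\theta\Phi. \tag{4}$$

For $0<r\le1$ this reads

$$\dot y=\theta\cdot\xi+(1-\alpha)y\,\theta\cdot\Phi,\qquad \dot\theta=-\frac ky\Pi_\theta\xi+\Pi_\theta\Phi. \tag{5}$$

We also need some Gaussian facts. Integration by parts makes $\xi$ a linear function of the path $W$. Hence, for a bounded stopping time $\tau$,

$$\xi(\tau+t)=\hat\xi(t)+\int_0^t\phi(t-s)\,dW^\tau(s), \tag{6}$$

where $\hat\xi$ is $\mathcal F_\tau$-measurable and $W^\tau=W(\tau+\cdot)-W(\tau)$ is a Brownian motion independent of $\mathcal F_\tau$.

For $b\in C_c^\infty(\mathbb R)$ and an integer $m>H+1/2$, put $q=\sigma^{-1}\phi_{m-H-1/2}*(1+d/dt)^mb$. Then $\phi*q=b$, and $q$ vanishes to the left of the support of $b$. For $v\in\mathbb R^n$, adding $v\int_0^\cdot q$ to $W$ therefore adds $vb$ to $\xi$. This shift has Cameron–Martin norm $|v|\,\|b\|_*$, where

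$$\|b\|_*^2=\int q^2\,dt=\frac1{2\pi\sigma^2}\int(1+\lambda^2)^{H+1/2}|\hat b(\lambda)|^2\,d\lambda. \tag{7}$$

If a shift $h$ has Cameron–Martin norm at most one, the Cameron–Martin formula [15] and $\cosh\ge1$ give, for any measurable set $A$ of paths,

$$P(A+h)+P(A-h)\ge2\exp(-1/2)P(A). \tag{8}$$

Throughout, $b_0\ge0$ is a fixed nonzero smooth function supported in $(1/2,1)$.

**Lemma 1**: Let $\tau$ be a stopping time. Start a trajectory at time $\tau$ from an $\mathcal F_\tau$-measurable point, and keep it at the origin once it arrives there. Almost surely it does not escape to infinity in finite time. In particular, each $\mathcal F_0$-measurable initial value has exactly one absorbed solution.

**Proof:** Trajectories are locally unique away from the origin, so only escape has to be excluded.

*Step 1.* Define the measure $d\nu=r^{-\kappa(n-1)}p(r)^{-1}\,dr\,d\theta$ on $\mathbb R^n\setminus\{0\}$. For a smooth function $\chi(r)$, let

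$$g_\chi=p(r)\Big[\chi\,\theta\theta^T-\Big(\kappa\chi-\frac{r\chi'}{n-1}\Big)\Pi_\theta\Big].$$

The choice $\chi\equiv1$ gives $g$. The divergence of $\Pi_\theta v$ on the sphere is $-(n-1)\theta\cdot v$, and

$$\big(\chi r^{-\kappa(n-1)}\big)'+r^{-\kappa(n-1)-1}\big(\kappa(n-1)\chi-r\chi'\big)=0.$$

Thus $g_\chi v$ has zero divergence relative to $\nu$ for every $v$. The divergence of $f$ relative to $\nu$ is bounded, because $|f|\le Lr$ and the logarithmic gradient of the Lebesgue density of $\nu$ is $O(1/r)$. By Liouville's formula, the local flow $X_{s,t}$ of $f+g_\chi\xi$ in $\mathbb R^n\setminus\{0\}$ satisfies

$$\nu\{x:X_{s,t}(x)\in D\}\le\exp(C(t-s))\,\nu(D), \tag{9}$$

with $C$ independent of $\chi$ and of the input.

Take $\chi\equiv1$, and fix an input and a bounded time interval. For $R\ge2$, crossing the shell $R<r<2R$ takes time at least $c/R$, and the shell has measure $O(R^{-1-\kappa(n-1)})$. Integrating (9) in time shows that the initial points whose trajectories cross it have measure $O(R^{-\kappa(n-1)})$. Hence the escaping initial points form a Lebesgue null set.

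*Step 2.* Any escape is preceded by a rational time $s\ge\tau$ with $x(s)\ne0$. Fix such an $s$ and condition on $\mathcal F_s$. Let $b_j(t)=b_0(j(t-s))$, with associated function $q_j$, and put $Z_j=\|b_j\|_*^{-2}\int q_j\,dW$. Then $\xi=\xi_j+Z_jb_j$, where $Z_j$ is a nondegenerate Gaussian vector independent of $\xi_j$.

Given $\xi_j$, let $\Psi_j(z)$ be the state at time $s+1/j$ under the input $\xi_j+zb_j$. This map is $C^1$ on the open set where the trajectory stays finite and nonzero. By Step 1, the states that escape after time $s+1/j$ form a null set, and this set does not depend on $z$. By the inverse function theorem, the probability of escape with $D\Psi_j(Z_j)$ defined and invertible is zero.

The variational equation along the actual trajectory gives $jD\Psi_j(Z_j)\to g(x(s))\int b_0$, which is invertible. A union over $j$ and $s$ completes the proof. ∎

The problem is to decide when the absorbed solution is the only solution, and when the origin is finite-time stable.

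## III. MAIN RESULTS

**Theorem 1:** Let $n\ge2$, let Assumptions 1 and 2 hold, and let $g$ be given by (3).

(a) There are $c,C>0$, independent of the initial value, such that every solution satisfies $P\{T>t\}\le C\exp(-ct)$.

(b) The origin is globally finite-time stable in probability if and only if path-wise uniqueness holds, and this is the case if and only if

$$k\ge\max\Big\{H,\frac1{n-1}\Big\}. \tag{10}$$

(c) For every $k>0$ and almost every noise path, each open time interval contains the support of a nonzero trajectory.

The two terms in (10) have different origins. A trajectory that left the origin $s$ time units ago must be aimed with accuracy $s^k$, while the noise can be predicted only with accuracy $s^H$. When $k\ge H$, departures can therefore succeed only by chance. For each success there are then, on average, at least of order $\ell^{-k(n-1)}$ attempts lasting a time $\ell$. When $k(n-1)\ge1$, there is not enough time for them.

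The proof uses five lemmas, of which the first three are deterministic.

**Lemma 2**: Given $a>0$ and $0<\eta<1$, there are $\rho,C>0$ with the following property. Suppose that $e$ is a unit vector, $0<y(t_0)=y_0\le\rho$, $\theta(t_0)\cdot e\le1-\eta$, and $|\xi-ae|\le\rho$ on $[t_0,t_0+Cy_0]$. Then the trajectory reaches the origin in this interval, and $y\le Cy_0$ until it does.

**Proof:** Put $w=\theta\cdot e$. Choose $\Lambda>0$ such that $w-\Lambda k(1-w^2)\le-1/2$ on $[-1,1-\eta]$. While $0<y\le2\exp(2\Lambda)\rho$, (5) gives

$$\dot y=aw+O(\rho),\qquad y\dot w=-ka(1-w^2)+O(\rho).$$

For small $\rho$, the inequality $w\le1-\eta$ is therefore preserved, and $V=y\exp(\Lambda w)$ satisfies $\dot V\le-a\exp(-\Lambda)/4$. Hence $y\le\exp(2\Lambda)y_0$, and the origin is reached within time $4\exp(2\Lambda)y_0/a$. ∎

**Definition 3**: Put $\beta=\min\{k/2,1/10\}$. Let $M\ge1$, $0<\varepsilon<1/M$, and let $s$ be a translate of the time variable. A trajectory is *$(M,\varepsilon)$-regular* if, for $\varepsilon\le s\le1/M$,

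$$r\le\tfrac12,\quad s/M\le y\le Ms,\quad \theta\cdot\xi\ge1/M,\quad|\xi|\le M,\quad|\Pi_\theta\xi|\le Ms^\beta.$$

These conditions imply

$$\big|\theta-\xi/|\xi|\big|\le2M^2s^\beta. \tag{11}$$

**Lemma 3**: Let the input be locally $1/4$-Hölder with $\xi(t_0)\ne0$. Suppose a trajectory vanishes at $t_0$ and is nonzero on $(t_0,t_1]$. Let $t_\varepsilon$ be the first time after $t_0$ at which $y=\varepsilon$. For each sufficiently large $M$ and all small $\varepsilon$, the trajectory is $(M,\varepsilon)$-regular both for $s=t-t_0$ and for $s=\varepsilon+t-t_\varepsilon$.

**Proof:** Take $t_0=0$, write $\xi(0)=ae$ with $a>0$ and $|e|=1$, and put $w=\theta\cdot e$. Since $y\le Ct$, (5) gives

$$\dot y=aw+O(t^{1/4}),\qquad \dot w=-\frac ky\big[a(1-w^2)+O(t^{1/4})\big].$$

For any $\eta>0$ and small $t$, we get $\dot w\le-c_\eta/t$ whenever $|w|\le1-\eta$. Since $\int_0 dt/t$ diverges, a trajectory followed backward from this band reaches $w\ge1-\eta$ and stays there. Thus $w$ tends to $1$ or to $-1$ as $t\downarrow0$. The second limit would make $y$ negative. Hence $w\to1$ and $y\sim at$.

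For small $t$ it follows that

$$\frac d{dt}(1-w)\ge\frac kt(1-w)-Ct^{-3/4},\qquad\text{so}\qquad\frac d{dt}\big[t^{-2\beta}(1-w)\big]\ge-Ct^{-3/4-2\beta}.$$

The last expression is integrable at zero. Therefore $|\theta-e|^2=2(1-w)=O(t^{2\beta})$, which gives $|\Pi_\theta\xi|=O(t^\beta)$ and $\theta\cdot\xi\to a$. This proves the first claim. Since $t_\varepsilon\sim\varepsilon/a$, the two time variables are comparable uniformly in small $\varepsilon$, which proves the second. ∎

**Lemma 4**: For each $M$ there are $\delta\in(0,1/M]$ and $\eta,c_0>0$, independent of $\varepsilon$, of the time translation and of the input, with the following property. Let $x$ be $(M,\varepsilon)$-regular with input $\xi$. Let $\tilde x$ have the continuous input $\xi+h$ and satisfy $\tilde x(\varepsilon)=x(\varepsilon)$. Put

$$\mathcal I=\int_\varepsilon^\delta u^{-k-1}|h(u)|\,du,$$

and let $s\in[\varepsilon,\delta]$ satisfy $\mathcal Is^k\le\eta$.

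(i) On $[\varepsilon,s]$ we have $y/2\le\tilde y\le2y$.

(ii) If $h=vb$, where $v\perp\theta(\varepsilon)$ and $b\ge0$ vanishes on $[s,\delta]$, then $|\tilde\theta(s)-\theta(s)|\ge c_0\mathcal Is^k$.

**Proof:** Assume $\mathcal I>0$, the other case being trivial. At time $u\in[\varepsilon,s]$ put

$$\Delta=\tilde\theta-\theta,\quad z=\tilde y-y,\quad D=|\Delta|+|z|/u,\quad R=(u^\beta+D)D.$$

Choose $D_0$ so small that $D\le D_0$ implies the bounds in (i) and $|\tilde x|\le1$. We work while $D\le D_0$. The constants below do not depend on $\delta$ or $\eta$.

Since $\Delta\cdot\theta=-|\Delta|^2/2$, regularity gives

$$\Delta\cdot\xi=\Delta\cdot\Pi_\theta\xi-\tfrac12|\Delta|^2\,\theta\cdot\xi=O(R),$$

$$\Pi_{\tilde\theta}\xi-\Pi_\theta\xi=-(\theta\cdot\xi)\Delta-(\Delta\cdot\xi)\tilde\theta=-(\theta\cdot\xi)\Delta+O(R).$$

We also have $|\Pi_{\tilde\theta}\xi|=O(u^\beta+D)$, $1/\tilde y-1/y=O(D/u)$, $|\tilde\Phi-\Phi|\le2L|\tilde x-x|/r=O(D)$, and $\theta\cdot\xi/y=\dot y/y+O(1)$. Subtracting the two copies of (5) yields

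$$\dot z=\tilde\theta\cdot h+O(R),\qquad\frac d{du}\big(y^{-k}\Delta\big)=-\frac{k}{y^k\tilde y}\Pi_{\tilde\theta}h+O(u^{-k-1}R). \tag{12}$$

Integrating both equations, we find for $t\in[\varepsilon,s]$

$$t^{-k}D(t)\le C_1\mathcal I+C_1\int_\varepsilon^tu^{-k-1}R\,du.$$

As long as $D(u)\le3C_1\mathcal Iu^k$, we have

$$\int_\varepsilon^tu^{-k-1}R\,du\le C_2(\delta^\beta+\eta)\mathcal I. \tag{13}$$

Choose $\delta,\eta$ with $C_2(\delta^\beta+\eta)\le1$ and $3C_1\eta<D_0$. By continuity, $D(u)\le2C_1\mathcal Iu^k$ on all of $[\varepsilon,s]$. This proves (i).

For (ii), regularity gives $|\dot\theta|\le Cu^{\beta-1}$. After decreasing $\delta$ and $\eta$, we therefore have $|\tilde\theta(u)-\theta(\varepsilon)|\le1/2$, and so $v\cdot\Pi_{\tilde\theta}v\ge\frac34|v|^2$. Take the scalar product of the second equation in (12) with $-v/|v|$ and integrate. By (13),

$$y(s)^{-k}|\Delta(s)|\ge c\,\mathcal I-C(\delta^\beta+\eta)\mathcal I.$$

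Decreasing $\delta$ and $\eta$ once more proves (ii). ∎

**Lemma 5**: Let $k\ge H$ and $\varepsilon=4^{-J}$, $J\in\mathbb N$. There are smooth functions $b_\varepsilon\ge0$, supported in $(\varepsilon,\sqrt\varepsilon)$, such that $\int s^{-k-1}b_\varepsilon(s)\,ds=1$ and $\|b_\varepsilon\|_*\le CJ^{-1/2}$.

**Proof:** Let $b(s)=\sum_{j=J}^{2J-1}2^{-jH}b_0(2^js)$. Since $k\ge H$, we have $\int s^{-k-1}b\,ds\ge cJ$.

The function $G(\lambda)=|\lambda|^{H+1}|\hat b_0(\lambda)|$ decays at least like a power at zero and at infinity. Hence $\sum_{j\in\mathbb Z}G(2^{-j}\lambda)$ is bounded, and

$$\int|\lambda|^{2H+1}|\hat b|^2d\lambda\le\int\Big(\sum_{j=J}^{2J-1}G(2^{-j}\lambda)\Big)^2\frac{d\lambda}{|\lambda|}\le CJ\int G(\lambda)\frac{d\lambda}{|\lambda|}\le CJ.$$

Also $\int b^2\le C$, so (7) gives $\|b\|_*^2\le CJ$. Dividing $b$ by $\int s^{-k-1}b\,ds$ gives $b_\varepsilon$. ∎

The last lemma concerns the following property.

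(Z) *On every space satisfying Assumption 1, each solution with $x(0)=0$ is identically zero.*

**Lemma 6**: Assume (Z). Let $x_j$ be continuous adapted processes with $x_j(0)=0$, stopped when $|x_j|=1$, which until then satisfy

$$\dot x_j=f(x_j,t)+g(x_j)\xi+d_j.$$

If $\int_0^N|d_j|\,dt\to0$ in probability for every $N$, then $\max_{[0,N]}|x_j|\to0$ in probability for every $N$.

**Proof:** On $[0,N]$,

$$|x_j(t)-x_j(s)|\le C\big(1+\max_{[0,N]}|\xi|\big)|t-s|+\int_0^N|d_j|\,dt.$$

Hence the laws of $(x_j,W,\xi)$ are tight for locally uniform convergence. Let $(x,W,\xi)$ be a subsequential limit. Independence of the increments of $W$ after time $t$ from the past of $(x_j,W)$ passes to the limit. Thus Assumption 1 holds for the augmented filtration generated by $(x,W)$.

By Skorokhod's representation and the continuity of $f$ and $g$, the process $x$ satisfies (1) until $|x|=1/2$. Continue it from that time by Lemma 1. The result is a solution starting at zero, so it vanishes by (Z). Every subsequential limit is therefore zero. ∎

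**Proof of Theorem 1:**

*Step 1: the settling time.* Fix a unit vector $e$ and put $w=\theta\cdot e$. Suppose $|\xi-Ke|\le1$ on an interval of length one. Since $p(r)/r$ is bounded below by a positive constant, (4) gives

$$\dot y=Kw+O(1),\qquad\dot w=-\kappa\frac{p(r)}r\big[K(1-w^2)+O(1)\big],$$

uniformly in $x\ne0$ and $K$. Choose $K$ so large that

- $\dot y>3y_\infty$ when $w\ge1/2$,
- $\dot w<-3$ when $|w|\le1/2$,
- $\dot y<-3y_\infty$ when $w\le-1/2$.

A finite nonzero trajectory can visit these regions only in this order, and spends less than $1/3$ in each. So every solution has a zero in such an interval.

Consequently, $T>N$ implies $F=0$, where

$$F=\sum_{j=0}^{N-1}\Big(1-\max_{[j,j+1]}|\xi-Ke|\Big)_+ .$$

By stationarity, $EF=c_1N$. Here $c_1>0$, because a centered Gaussian measure on $C([0,1],\mathbb R^n)$ charges every ball about zero, and $Ke$ on $[0,1]$ is produced by a Cameron–Martin shift.

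Since $\phi(t)\le C\exp(-t/2)$, adding $\int_0^\cdot q$ to $W$ changes $F$ by at most

$$C\sum_{j=0}^{N-1}\int_{-\infty}^{j+1}\exp\big(-(j-u)/2\big)|q(u)|\,du\le C\sqrt N\,\|q\|_{L^2}.$$

The Gaussian concentration inequality [15] states that a functional with Cameron–Martin Lipschitz constant $\Lambda$ satisfies $P\{|F-EF|\ge a\}\le2\exp(-a^2/(2\Lambda^2))$. Thus $P\{F=0\}\le2\exp(-cN)$, which proves (a).

*Step 2: part (c) and reduction to (Z).* At any time $t_1>0$, choose a small $y(t_1)$ and a direction $\theta(t_1)\perp\xi(t_1)$. Lemma 2 applies both to (1) and to its time reversal. The trajectory therefore meets the origin within time $O(y(t_1))$ in each direction. Extending it by zero proves (c).

Next, $\xi(0)/|\xi(0)|$ is uniform on the sphere. For fixed $x_0\ne0$, the probability that $\theta(0)\cdot\xi(0)/|\xi(0)|>1-\eta$ does not depend on $x_0$ and tends to zero with $\eta$. Outside this event, Lemma 2 applies on almost every noise path once $|x_0|$ is small enough. Letting $x_0\to0$ and then $\eta\to0$, Fatou's lemma shows that absorbed solutions satisfy (II).

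If $x$ is any solution, then $x(t)1_{t\ge T}$ is a solution starting at zero. Thus (Z) implies that all solutions are absorbed, and hence implies path-wise uniqueness and finite-time stability. Conversely, each of these two properties implies (Z). It remains to show that (Z) is equivalent to (10).

*Step 3: (10) implies (Z).* Let $x$ be a solution with $x(0)=0$. Fix an integer $M\ge1$, take $\delta,\eta,c_0$ from Lemma 4, and let $0<\ell\le\delta$. For $\varepsilon=4^{-J}$, define $\tau_0'=0$ and

$$\tau_j=\inf\{t>\tau_{j-1}':y(t)=\varepsilon\},\qquad\tau_j'=\inf\{t>\tau_j:x(t)=0\}.$$

In the time variable $s=\varepsilon+t-\tau_j$, consider the events

$$A_j=\{\tau_j\le M,\ x\text{ is }(M,\varepsilon)\text{-regular}\},$$

$$B_j=\{\tau_j\le M,\ 0<y\le2M\ell\text{ for }\varepsilon\le s\le\ell\}.$$

We claim that, for all sufficiently small $\varepsilon$ depending on $M$ and $\ell$,

$$P(B_j)\ge c\,\ell^{-k(n-1)}P(A_j)\quad\text{for every }j, \tag{14}$$

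with $c$ independent of $j$, $\ell$ and $\varepsilon$.

To prove this, condition on $\mathcal F_{\tau_j}$ on the event $\{\tau_j\le M\}$. The point $x(\tau_j)$ is then fixed. By (6) and uniqueness away from the origin, $A_j$ and $B_j$ correspond to measurable sets $A$ and $B$ of paths of the independent Brownian motion $W^{\tau_j}$. This is where adaptedness is used.

Choose $\rho$ so large that $s_0=(\eta/\rho)^{1/k}$ satisfies $s_0\le\delta$ and $4M^2s_0^\beta<c_0\eta$. Take a cubic lattice of spacing $\rho$ through zero in the hyperplane $\theta(\tau_j)^\perp$. Let $\mathcal V$ consist of its points with $|v|\le\eta\ell^{-k}$. Then $\mathcal V=-\mathcal V$ and $\#\mathcal V\ge c\ell^{-k(n-1)}$.

Let $h_v$ be the shift of $W^{\tau_j}$ that adds $vb_\varepsilon(s)$ to the input. By Lemma 5, we may take $\varepsilon$ so small that

$$\sqrt\varepsilon\le2^{-1/k}\ell,\qquad\varepsilon\le\ell/2,\qquad\eta\ell^{-k}\|b_\varepsilon\|_*\le1.$$

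For this perturbation $\mathcal I=|v|$, so Lemma 4(i) gives $A+h_v\subset B$ for all $v\in\mathcal V$.

These translates are disjoint. Otherwise there are distinct $v,v'\in\mathcal V$ and a path $\omega\in A$ with $\omega+h_{v-v'}\in A$. Consider the time

$$s=(\eta/|v-v'|)^{1/k}\in[2^{-1/k}\ell,\,s_0].$$

By Lemma 4(ii), the directions of the two trajectories differ at this time by at least $c_0\eta$. But both trajectories are regular and their inputs agree at time $s$. By (11), the directions differ by at most $4M^2s_0^\beta<c_0\eta$, a contradiction.

Pairing $v$ with $-v$ in (8), we obtain

$$P(B)\ge\sum_{v\in\mathcal V}P(A+h_v)\ge\exp(-1/2)\,\#\mathcal V\,P(A).$$

Taking expectations proves (14).

The time intervals occurring in different events $B_j$ are disjoint, since $x$ has no zero in them. Each has length at least $\ell/2$. Let $\mathcal L_\ell$ be the Lebesgue measure of $\{t\le M+1:0<y(t)\le2M\ell\}$. Then $\frac\ell2\sum_j1_{B_j}\le\mathcal L_\ell$, and (14) gives

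$$\limsup_{J\to\infty}P\Big(\bigcup_jA_j\Big)\le C\ell^{k(n-1)-1}E\mathcal L_\ell. \tag{15}$$

By bounded convergence, $E\mathcal L_\ell\to0$ as $\ell\to0$. Since $k(n-1)\ge1$, the left side of (15) is zero.

By Fatou's lemma, the event that $\bigcup_jA_j$ occurs for all large $J$ is therefore null, for every $M$. On the other hand, if $x$ is not identically zero, it leaves the origin at some time $t_0$. For small $\varepsilon$, the time $t_\varepsilon$ of Lemma 3 is one of the $\tau_j$. By that lemma and Remark 1, the event just described then occurs for some $M$. This proves (Z).

*Step 4: (Z) fails if $k<H$.* Write (6) at $\tau=0$ as $\xi=\hat\xi+\zeta$. The two terms are independent, so their increments have no larger variance than those of $\xi$. Both are therefore locally $1/4$-Hölder. Since $E|\zeta(t)|\le Ct^H$,

$$\int_0^1u^{-k-1}|\zeta(u)|\,du<\infty\quad\text{almost surely}. \tag{16}$$

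We first construct an $\mathcal F_0$-measurable trajectory $\hat x$, with input $\hat\xi$, that leaves the origin at time zero. Write $\hat\xi(0)=ae$ with $a>0$, $|e|=1$, and put $w=\theta\cdot e$. By (5), there is an $\mathcal F_0$-measurable $t_1>0$ such that, for $t\le t_1$ and $0<y\le4at_1$, we have $r\le1/2$ and

$$a/4\le\dot y\le2a\ \text{ when }w\ge\tfrac12,\qquad\dot w<0\ \text{ when }w=\tfrac12.$$

For $0<y_1<4at_1$, solve backward from $(y,\theta)=(y_1,e)$ at time $t_1$. Until the origin is reached, $w\ge1/2$ is preserved. Let $S$ be the set of $y_1$ for which the trajectory is nonzero on all of $[0,t_1]$. This set is open and contains $3at_1$, and its trajectories satisfy $y(t)\ge at/4$.

Thus $\inf S$ is positive and does not belong to $S$. It is $\mathcal F_0$-measurable, being an infimum over rationals. By continuous dependence, its trajectory $\hat x$ satisfies $y(t)\ge at/4$ on $(0,t_1]$, and so it meets the origin exactly at $t=0$.

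Let $x_\varepsilon$ equal $\hat x$ up to time $\min\{\varepsilon,t_1\}$, and continue it with the true input $\xi$ as in Lemma 1. This process is adapted. It solves (1) with a disturbance equal to $-g(\hat x)\zeta$ on that initial interval and zero afterwards, whose integral tends to zero.

By Lemma 3, $\hat x$ is $(M,\varepsilon)$-regular with $s=t$ for a random $M$ and all small $\varepsilon$. Apply Lemma 4(i) with $h=\zeta$. By (16), there is a random $s\in(0,1]$, independent of $\varepsilon$, such that $y_\varepsilon(s)\ge s/(2M)$ for all small $\varepsilon$. Hence $\liminf_{\varepsilon\to0}\max_{[0,1]}|x_\varepsilon|>0$ almost surely. By Lemma 6, (Z) fails.

*Step 5: (Z) fails if $k(n-1)<1$.* In this case $\alpha+\kappa(n-1)<1$, so $\nu$ is finite. Normalize it to a probability measure. Take an $\mathcal F_0$-measurable initial value with law $\nu$, independent of $W$, and let $x$ be its absorbed solution. By (a), there is $t$ with $P\{T\le t\}\ge1/2$.

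Let $\chi$ be smooth, zero on $[0,1/2]$ and one on $[1,\infty)$. Let $g_j$ be the gain $g_{\chi(j\cdot)}$ from Lemma 1. It is smooth, equals $g$ for $r\ge1/j$, and satisfies $\sup\|g_j-g\|\le Cj^{-\alpha}$.

Let $x_j$ be the maximal solution with gain $g_j$ and the same initial value. It never vanishes, and (9) gives

$$P\{x_j(t)\text{ exists and }|x_j(t)|\le\rho\}\le\exp(Ct)\,\nu\{r\le\rho\}. \tag{17}$$

Moreover, $x_j=x$ until the first time $\tau_j\le T$ at which $|x|\le1/j$.

Consider the process $(x_j(u)-x_j(\tau_j))1_{u\ge\tau_j}$, stopped when its norm is one. Since $g$ is locally $\alpha$-Hölder, it solves (1) with a disturbance bounded by $Cj^{-\alpha}(1+|\xi|)$. If (Z) held, Lemma 6 would make this process tend to zero in probability, uniformly on $[0,t]$. The left side of (17) would then have lower limit at least $1/2$ for every $\rho>0$. This is impossible for small $\rho$, so (Z) fails. The proof is complete. ∎

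**Remark 2:** Departing trajectories as in (c) cannot be avoided by a better choice of gain. Let $f=0$, and let $g$ be any continuous autonomous gain with $g(0)=0$. Suppose that, with positive probability, a trajectory goes from $x_0\ne0$ to $x(N)=0$. Then $x(N-t)$ leaves the origin under the input $-\xi(N-t)$, which has the same law as $\xi$. Thus no argument that applies to all trajectories of each noise path, such as integration of the Lyapunov inequalities in [7], can prove stability in this setting. ∎

**Corollary 1:** Let $n\ge2$, $H\ge1/2$ and $\kappa\ge\max\{H,1\}$. The same gain (3) makes the origin globally finite-time stable in probability for every drift satisfying Assumption 2 and every intensity $\sigma>0$ in (2), with $\sup_{x_0}ET<\infty$. The equilibrium is also robust to vanishing adapted disturbances, in the sense of Lemma 6.

**Proof:** Since $k>\kappa$, condition (10) holds, and so does (Z). Apply Theorem 1 and Lemma 6. ∎

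## IV. ILLUSTRATIVE EXAMPLES

The two examples show the effect of each term in (10).

**Example 1:** Take $n=2$, $\kappa=1$ and $f(x,t)=Lx$ with $L\ge0$. In complex notation, the system in the unit disc is

$$\dot z=Lz+|z|^{\alpha-2}z^2\,\overline{\xi(t)}.$$

The drift has nonnegative trace, so it cannot be stabilized by the linear noise of [8]. Condition (10) reduces to

$$\alpha\ge1-1/H.$$

For Ornstein–Uhlenbeck noise, the origin is finite-time stable in probability for every $\alpha\in(0,1)$. With two filters ($H=3/2$), this holds exactly when $\alpha\ge1/3$. With three filters, it holds exactly when $\alpha\ge3/5$. Smoothing the noise can therefore destroy stability even if its variance is unchanged.

**Example 2:** Take $f=0$, Ornstein–Uhlenbeck noise, $\alpha=1/3$ and $\kappa=1/2$, so that $k=3/4>H$. For every $n\ge3$, solutions are path-wise unique and the origin is finite-time stable in probability. For $n=2$, every solution still reaches the origin with an exponential tail. However, $k(n-1)<1$, so on a suitable probability space an adapted solution leaves the origin, and both uniqueness and stability fail.

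## V. CONCLUSION

Zero-mean colored Gaussian noise can create finite-time stability in dimension two and higher, whether the drift is stable, zero or unstable. For the noise (2), the gains (3) and drifts satisfying Assumption 2, the exact condition is $k\ge\max\{H,1/(n-1)\}$. It involves the smoothness of the noise and the dimension. The drift and the noise intensity affect only the constants in the settling time bound, which were not optimized. The adaptedness required in the definition of an RDE solution is essential to the result. Corresponding thresholds for general homogeneous gains, for fewer noise channels than states, and for non-Gaussian noise are not determined here.
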